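# Non-Elementary State Complexity of Heterarchical Supervisor Localization under Partial Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** To control large discrete-event systems under partial observation, Zhang, Cai and Wonham group modules, coordinate each group, abstract it by a natural observer, repeat, and finally localize the resulting coordinators. Under full observation, no generator in this procedure is larger than the product of the modules. We show that under partial observation each level of abstraction can cost an exponential. We construct systems of independent agents with at most three states each, whose monolithic supervisor has local controllers with at most three states. For every grouping of their modules, $d$ nested abstractions by inclusion-minimal observer alphabets force a local controller whose size is a tower of exponentials of height $d$. We prove an upper bound showing that the worst-case tower height equals the height of the grouping, and give two restrictions on abstraction that each prevent the tower. Finally, deciding whether a given design achieves the monolithic behavior is TOWER-complete.

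## I. Introduction

Supervisor localization [3] decomposes a supervisor of a discrete-event system (DES) into local controllers. Zhang, Cai and Wonham [1] extended it to partial observation using relative observability [4]. Their algorithm is exponential in the size of the supervisor. For large systems they therefore combine it with the heterarchical synthesis of Feng and Wonham [5], a combination developed further in [2]. In their case study of automated guided vehicles (AGV), it yields local controllers with two to six states.

Under full observation, heterarchical synthesis comes with a guarantee. Coordination only deletes states and transitions, and a natural observer never enlarges a model [6]. Thus no intermediate generator exceeds the product of the modules.

In this paper we show that under partial observation there is no such guarantee, even if "product" is replaced by any fixed tower of exponentials. Write $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. The main contribution is a family of systems with $N$ specifications, of size polynomial in $N$ and a parameter $n$, whose monolithic supervisor has local controllers with at most three states. However the modules are grouped, $d$ nested abstractions by minimal observer alphabets force a local controller with at least $\exp_d(n)$ states (Theorem 1). The bound holds for every local controller of the synthesized behavior, so no better localization algorithm can avoid it.

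The cause is an abstraction that keeps an unobservable event but erases the observable event that reveals it. The next coordinator must then estimate what the previous coordinator knows. Theorem 2 shows that at most one exponential is added per level, and only by abstractions that both keep an unobservable event and erase an observable one. For independent agents, it also rules out the tower when no abstraction splits an agent's alphabet. Theorem 3 shows that deciding whether a design achieves the monolithic behavior is TOWER-complete.

Single-exponential lower bounds for partial-observation supervisors and for projections are known [6], [7], [8]. It is also known that abstraction under partial observation can lose permissiveness. Observation consistency [9] and its modified form [10] address this loss, and both were recently proved undecidable [11]. Those results concern conditions on one abstraction. We know of no earlier bound on the cost of iterating abstraction and coordination in the procedure of [1].

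We note that obtaining a tower by alternating projection and complementation is the idea of Meyer and Stockmeyer (see [12]). Towers caused by nested information appear in games and distributed synthesis [13], [14]. There the players are given different observations, and the tower belongs to the problem. Here all controllers may use the same observable events and the control problem is easy. The synthesis procedure creates the tower, although every abstraction is a natural observer.

Section II fixes the procedure and the problem. Section III presents the construction and the lower bound, Section IV the upper bounds, and Section V the decision problem. Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Supervisory Control under Partial Observation

Generators are finite, deterministic and reachable, but may be blocking. A generator $\mathbf H$ has closed behavior $L(\mathbf H)$, marked behavior $L_m(\mathbf H)$, and $|\mathbf H|$ states. For a language $K$, let $\overline K$ be its prefix closure and $K/s=\{y\mid sy\in K\}$ its residual after $s$. The *recognizer* of $K$ is its minimal nonblocking generator. Its states are the nonempty residuals, and $|K|$ denotes their number.

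Events are controllable or uncontrollable, and observable or unobservable. The projection $P$ erases the unobservable events, and $s,s'$ are *lookalike* if $Ps=Ps'$. The natural projection onto an alphabet $\Lambda$ is $Q_\Lambda$. It is a *natural observer* for $K$ if
$$Q_\Lambda(K/s)=Q_\Lambda(K)/Q_\Lambda(s)\quad\text{for all }s\in\overline K. \tag{1}$$

Fix a plant $\mathbf H$ and $C\subseteq L_m(\mathbf H)$. A language $K\subseteq C$ is *controllable* if $s\in\overline K$ and $s\sigma\in L(\mathbf H)$ imply $s\sigma\in\overline K$ for every uncontrollable $\sigma$. It is *$C$-observable* if for all lookalike $s,s'$ and all events $\sigma$,
$$s\sigma\in\overline K,\ s'\in\overline C,\ s'\sigma\in L(\mathbf H)\ \Rightarrow\ s'\sigma\in\overline K, \tag{2}$$
$$s\in K,\ s'\in\overline C\cap L_m(\mathbf H)\ \Rightarrow\ s'\in K. \tag{3}$$
There is a largest controllable and $C$-observable sublanguage of $C$, written $\sup\mathcal{CO}(C)$ [4].

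Following [1], a *local controller* for a controllable event $\alpha$, relative to $(\mathbf H,K)$, is a generator $\mathbf{LOC}$ over an alphabet $\Sigma_\alpha\ni\alpha$ that changes state only on observable events and satisfies
$$Q_{\Sigma_\alpha}(s)\alpha\in L(\mathbf{LOC})\iff s\alpha\in\overline K \tag{4}$$
whenever $s\in\overline K$ and $s\alpha\in L(\mathbf H)$. An *uncertainty set* is the set of recognizer states reached by the strings with a given observation. The algorithm of [1] merges uncertainty sets, so their number bounds the size of its output.

### B. Formulation of the Heterarchical State Complexity Problem

A *system* consists of agents with synchronous product $\mathbf G$ and specifications $E_1,\dots,E_N$, where $N\ge2$. Every agent shares an event with some specification. The agents are *independent* if their alphabets are pairwise disjoint. The *monolithic behavior* is
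$$K_{\rm mono}=\sup\mathcal{CO}(E_1\|\cdots\|E_N\|L_m(\mathbf G)).$$
We record the choices made in [1, Section V] and [2, Section III] as follows.

**Definition 1.** A *design* $\mathcal D$ is a rooted tree with leaves $1,\dots,N$, in which each internal node has at least two children, together with an alphabet $\Lambda_v$ for each non-root node $v$. Let $M_v$ be the set of leaves of the subtree at $v$. Languages $K_v\subseteq\Sigma_v^*$ are computed from the leaves upward.

1. At a leaf $i$ (a *module*), let $\mathbf G_i$ be the product of the agents that share an event with $E_i$, and $\Sigma_i$ its alphabet. Then $K_i=\sup\mathcal{CO}(E_i\|L_m(\mathbf G_i))$, with plant $\mathbf G_i$.
2. At an internal node $v$ (a *group*), let $\mathbf H_v$ be the product of the recognizers of $Q_{\Lambda_c}(K_c)$ over the children $c$, and let $\Sigma_v=\bigcup_c\Lambda_c$. The coordinator enforces $K_v=\sup\mathcal{CO}(L_m(\mathbf H_v))$, with plant $\mathbf H_v$.

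An event of $\Sigma_v$ is *shared at $v$* if it belongs to $\Sigma_i$ for some $i\notin M_v$. Each $\Lambda_v\subseteq\Sigma_v$ must be *admissible*: it contains the events shared at $v$, and $Q_{\Lambda_v}$ is a natural observer for $K_v$. The node $v$ is *minimal* if no proper subset of $\Lambda_v$ is admissible.

The choice $\Lambda_v=\Sigma_v$ is always admissible and means that $v$ is not abstracted. Hence every tree supports a design in which all non-root nodes are minimal. Minimality expresses the aim in [2] of extending the shared alphabet only as far as the observer property requires. We omit the optional shortcuts discussed in the AGV study, namely supervisor reduction and control-flow nets.

The *heterarchical behavior* $K_{\mathcal D}$ is the synchronous product of all $K_v$. In the last step, each $K_v$ is localized relative to its plant. Our problem is to determine how large the resulting local controllers must be.

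## III. Lower Bound for Heterarchical Localization

### A. Sensor Systems

Let $\Gamma$ be a finite set of *letters*. Each letter $\gamma$ has an *owner* in $\{1,\dots,N\}$ and a *sensor* $\rho(\gamma)$, which is a subset of $\{1,\dots,N\}$ containing the owner. Let $\Theta=\{\tau_0,\dots,\tau_N\}$. The agents are as follows.

- A one-state *hub* has the events $\Gamma\cup\{\alpha\}\cup\Theta$ as selfloops. These events are controllable and observable.
- Each sensor $e\in\rho(\Gamma)$ is a three-state agent consisting of two cycles $u_e^0r_e^0$ and $u_e^1r_e^1$ through its initial state. The events $u_e^b$ are controllable and unobservable. The *reports* $r_e^b$ are uncontrollable and observable.

The agents are independent, and all their states are marked.

A *word* is a sequence $w=(\gamma_1,b_1)\cdots(\gamma_p,b_p)$ of letters with bits. Its string $\operatorname{str}(w)$ replaces each $(\gamma,b)$ by the *round* $\gamma\,u^b_{\rho(\gamma)}r^b_{\rho(\gamma)}$. For $z\in\Gamma^*$, the *zero word* $z^0$ has letters $z$ and all bits $0$. For a function $T$ from words to subsets of $\Theta$, put
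$$\mathcal L(T)=\overline{\{\operatorname{str}(w)\mid w\text{ a word}\}}\ \cup\ \{\operatorname{str}(w)\alpha\tau\mid\tau\in T(w)\},$$
and $\mathcal L_\Lambda(T)=Q_\Lambda\mathcal L(T)$. Thus $T(w)=\emptyset$ means that $\alpha$ is disabled after $w$.

To define the specifications, choose a set of *valid* words. Each valid word $w$ must contain a bit $1$, have letters of a single owner, and have a *partner* $\kappa(w)\in\{1,\dots,N\}$ different from that owner. Validity and $\kappa$ must be computable by a finite automaton. Put
$$T_i(w)=\begin{cases}\Theta\setminus\{\tau_i\}&\text{if every letter owned by $i$ has bit }0,\\ \{\tau_{\kappa(w)}\}&\text{otherwise, if $w$ is valid},\\ \emptyset&\text{otherwise.}\end{cases}\tag{5}$$
Let $\Sigma_i$ consist of the events of the hub and of the sensors $e\ni i$, and let $E_i=\mathcal L_{\Sigma_i}(T_i)$. We call the result a *sensor system*. After a valid word and $\alpha$, the owner demands precisely the event that the partner forbids.

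**Definition 2.** An alphabet $\Lambda$ *fits* $T$ if

(i) it contains all hub events;

(ii) for each sensor $e$, it contains both $u_e^0$ and $u_e^1$, or none of the four events of $e$;

(iii) $T(w)$ is determined by $Q_\Lambda\operatorname{str}(w)$.

By (5), $\Sigma_i$ fits $T_i$. Deleting a report from a fitting alphabet leaves it fitting, because $u_e^b$ determines the report that follows it.

**Lemma 1.**

(a) Let $\Lambda_c$ fit $T_c$ for finitely many indices $c$, let $\Lambda=\bigcup_c\Lambda_c$, and let $\mathbf H$ be the product of the recognizers of $\mathcal L_{\Lambda_c}(T_c)$. Call $w$ *bad* if every $T_c(w)$ is nonempty but $\bigcap_cT_c(w)=\emptyset$. Then $L_m(\mathbf H)=\mathcal L_\Lambda(\bigcap_cT_c)$, and the blocking strings of $\mathbf H$ are exactly the strings $Q_\Lambda\operatorname{str}(w)\,\alpha$ with $w$ bad.

(b) Let $\Lambda$ fit $T$, and let $\Lambda'\subseteq\Lambda$ contain the hub events. Then $Q_{\Lambda'}$ is a natural observer for $\mathcal L_\Lambda(T)$ if and only if $\Lambda'$ fits $T$.

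*Proof.* (a) All components execute each hub event together. After a letter with sensor $e$, the components containing $u_e^0,u_e^1$ execute one event $u_e^b$, and those containing $r_e^b$ then execute it. Nothing else can occur meanwhile. So the strings without $\alpha$ are the prefixes of the strings $Q_\Lambda\operatorname{str}(w)$, and all are marked. By (iii), $\alpha$ can follow $Q_\Lambda\operatorname{str}(w)$ exactly when every $T_c(w)$ is nonempty. The events possible next are those of $\bigcap_cT_c(w)$.

(b) Write $Q=Q_{\Lambda'}$ and $K=\mathcal L_\Lambda(T)$. Suppose that $\Lambda'$ fits $T$, $s\in\overline K$, and $Q(s)t\in Q(K)$. For some $w$, the string $Q(s)t$ is a prefix of $Q\operatorname{str}(w)$ or equals $Q\operatorname{str}(w)\,\alpha\tau$ with $\tau\in T(w)$. The letters of $s$ are an initial part of those of $w$, and the bits already chosen in $s$ agree with $w$ on sensors present in $\Lambda'$. Overwrite the other bits of $w$ by those chosen in $s$. This changes neither $Q\operatorname{str}(w)$ nor $T(w)$. Continuing $s$ along the new $w$ gives $sy\in K$ with $Q(y)=t$. This proves (1), since the other inclusion always holds.

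Conversely, assume (1), so that strings with equal projections have equal projected residuals. Let $e$ be a sensor present in $\Lambda$, let $\rho(\gamma)=e$, and suppose $u_e^b\notin\Lambda'$. Then $Q(K/\gamma)=Q(K/\gamma u_e^b)$. No string on the right begins with $u_e^{1-b}$ or $r_e^{1-b}$. Some string on the left would, if either event were in $\Lambda'$. Hence neither is, and by symmetry $r_e^b\notin\Lambda'$. This proves (ii). Finally, $\alpha\tau$ lies in the projected residual after $Q_\Lambda\operatorname{str}(w)$ exactly when $\tau\in T(w)$, which gives (iii). □

**Lemma 2.** In a sensor system, $K_i=E_i$ and $K_{\rm mono}=\mathcal L(T_*)$, where $T_*(w)=\{\tau_0\}$ for zero words and $T_*(w)=\emptyset$ otherwise. The behavior $K_{\rm mono}$ is achieved by local controllers with at most three states each.

*Proof.* By (5), $\bigcap_iT_i=T_*$. By Lemma 1(a), the product of the specifications is $\mathcal L(T_*)$. Let $C$ be this language or one of the $E_i$. It is contained in the marked behavior of its plant. It is controllable, since it allows $r_e^b$ immediately after each $u_e^b$.

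Distinct lookalike strings of $\overline C$ lie in a set $\{s,su_e^0,su_e^1\}$. All three strings are marked, and an event that $\overline C$ allows after one of them is impossible in the plant after the other two. Thus $C$ is $C$-observable, and $\sup\mathcal{CO}(C)=C$.

The controller of a letter starts on, is switched off by any letter or by $\alpha$, and is switched on by any report. The controller of $\alpha$ is the same, with a third, permanently disabling state entered on any $r_e^1$. The controller of $u_e^b$ is on from a letter with sensor $e$ until the next report. The controller of $\tau_0$ is on between $\alpha$ and $\tau_0$, and this is the only unmarked controller state. The other $\tau_i$ are always disabled. □

### B. Effect of the Heterarchical Procedure

Fix any design for a sensor system. Write $w\sim_vw'$ if $Q_{\Sigma_v}\operatorname{str}(w)$ and $Q_{\Sigma_v}\operatorname{str}(w')$ are lookalike. Equivalent words have the same letters. They have the same bit at a letter whose two reports are in $\Sigma_v$, whereas the bit is irrelevant if neither report is in $\Sigma_v$.

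At an internal node $v$, define bad words as in Lemma 1(a) from the functions $T_c$ of the children, and put
$$T_v(w)=\begin{cases}\emptyset&\text{if $w\sim_vw'$ for some bad }w',\\ \bigcap_cT_c(w)&\text{otherwise.}\end{cases}\tag{6}$$

**Lemma 3.** For every node $v$, the alphabet $\Sigma_v$ fits $T_v$ and $K_v=\mathcal L_{\Sigma_v}(T_v)$. Moreover $K_{\mathcal D}=\mathcal L(T_{\rm root})$. A minimal node retains no report that is not shared at that node.

*Proof.* For leaves, use Lemma 2. Let $v$ be internal and assume the first assertion for its children. Hub events are shared at every child $c$, so $\Lambda_c$ fits $T_c$ by Lemma 1(b). Thus Lemma 1(a) describes $\mathbf H_v$, and $\Sigma_v$ fits $T_v$ by (6).

Put $C=L_m(\mathbf H_v)$ and $K^*=\mathcal L_{\Sigma_v}(T_v)$. The closure $\overline{K^*}$ consists of the strings of $L(\mathbf H_v)$ whose observation has no prefix $PQ_{\Sigma_v}\operatorname{str}(w')\,\alpha$ with $w'$ bad. Also $K^*=\overline{K^*}\cap C$. Only $\alpha$ is disabled, and the restriction depends only on the observation. Hence $K^*$ is controllable and satisfies (2) and (3).

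Now let $K\subseteq C$ satisfy (2), and let $w\sim_vw'$ with $w'$ bad. The string $s'=Q_{\Sigma_v}\operatorname{str}(w')$ lies in $C$, while $s'\alpha\in L(\mathbf H_v)\setminus\overline C$. By (2), $Q_{\Sigma_v}\operatorname{str}(w)\,\alpha\notin\overline K$. Thus $K\subseteq K^*$, and $K_v=K^*$.

Since $T_{\rm root}(w)\subseteq T_v(w)$ for all $v$ and $w$, Lemma 1(a) gives the formula for $K_{\mathcal D}$. Deleting an unshared report preserves fitness, and hence admissibility by Lemma 1(b). This proves the last assertion. □

The next lemma shows that each coordinator can perform one existential quantification followed by one negation.

**Lemma 4.** Let all letters of $z\in\Gamma^*$ be owned by $\ell$. Let $v_1,\dots,v_d$ be distinct internal ancestors of leaf $\ell$, in ascending order, with $v_d$ the root. Suppose that the valid words with letters $z$ are partitioned into possibly empty sets $W_0,\dots,W_{d-1}$, and put $W_d=\{z^0\}$. Assume that

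(a) for $k<d$ and $w\in W_k$, the lowest common ancestor of $\ell$ and $\kappa(w)$ is $v_{k+1}$;

(b) for $1\le j<k\le d$, no word of $W_k$ is $\sim_{v_j}$-equivalent to a word of $W_{j-1}$.

Define $A_0=W_0$ and
$$A_j=\{w\in W_j\mid\text{there is no $w'\in A_{j-1}$ with }w'\sim_{v_j}w\}.$$
Then $T_c(z^0)\ne\emptyset$ for each child $c$ of the root, and $T_{\rm root}(z^0)\ne\emptyset$ if and only if $z^0\in A_d$.

*Proof.* Equivalence preserves letters, so only words with letters $z$ matter. If $\ell\notin M_v$, induction gives $T_v(w)=\Theta\setminus\{\tau_i\mid i\in M_v\}$ for all these words. None is bad at such a node, because $\tau_0$ is always available.

On the path from $\ell$ to the root, call $w$ *alive* at $v$ if $T_v(w)\ne\emptyset$. At $\ell$, the live words are those of $W_0\cup\dots\cup W_d$. By (6), a word dies exactly when it is equivalent to a bad word, possibly itself. The word $z^0$ is never bad, since it keeps $\tau_0$ while alive. A valid word $w$ is bad at $v$ exactly when it is alive at the preceding node of the path and $\kappa(w)$ lies under another child of $v$.

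By (a), words die only at $v_1,\dots,v_d$, and the bad words at $v_j$ are the members of $W_{j-1}$ that are still alive. By (b), no member of $W_j$ dies below $v_j$. Induction on $j$ now shows that the bad words at $v_j$ form $A_{j-1}$, and that the members of $W_j$ alive at $v_j$ form $A_j$. □

### C. Main Result

**Theorem 1.** For all $N\ge2$ and $n\ge3$ there is a system with $N$ specifications, of total size polynomial in $N$ and $n$, with the following properties.

(a) The agents are independent and have at most three states each. The monolithic behavior is achieved by local controllers with at most three states each.

(b) Let $\mathcal D$ be any design with $d\ge1$ minimal nodes on some leaf-to-root path. Then every local controller for $\alpha$ relative to $(\mathbf H_{\rm root},K_{\rm root})$, and every local controller for $\alpha$ relative to $(\mathbf G,K_{\mathcal D})$, has at least $\exp_d(n)$ states.

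*Proof.* We build a sensor system, so that (a) follows from Lemma 2.

*Step 1) The system.* Each $\ell\in\{1,\dots,N\}$ owns its own copy of the following letters:

- *headers* $\#_1,\dots,\#_{N-1}$ and *values* $1,\dots,2n$, all with sensor $\{\ell\}$;
- *brackets* $[j,i,i']$, for $0\le j\le N-2$ and $i,i'\in\{1,\dots,N\}$ with $i'\ne\ell$. This bracket has *level* $j$, sensor $\{\ell,i\}$, and partner $i'$.

Call an occurrence of a letter *selected* if its bit is $1$. A word is valid if its letters have one owner and, for some $0\le k<d\le N-1$, the following conditions hold.

1. It consists of two halves, each beginning with $\#_d$ and containing no other header.
2. In each half, the selected letters are brackets of levels $d-1,d-2,\dots,k$, in this order.
3. Between a selected bracket of level $j$ and the next selected bracket in the same half, there is no bracket of level at least $j$.
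4. If $k=0$, the two selected brackets of level $0$ are immediately followed by the same value letter.

The partner of the word is that of its last selected bracket. An automaton computes $T_i$ by storing $d$, $k$, the current level, one value, one partner, and a bounded number of flags. A generator for $E_i$ also stores the current round. Hence the system has polynomial size. It does not depend on the design.

*Step 2) Letters adapted to the design.* Let $v_0,\dots,v_{d-1}$ be minimal nodes, in ascending order, on the path from a leaf $\ell$. Let $v_d$ be the root, and note that $d\le N-1$. Choose leaves $i_j$ such that the lowest common ancestor of $\ell$ and $i_j$ is $v_j$, with $i_0=\ell$ if $v_0=\ell$. From now on we use only letters owned by $\ell$. Put
$$\gamma_j=[j,i_j,i_{j+1}],\qquad 0\le j<d.$$

The reports of $\gamma_j$ are shared at every node of the path strictly below $v_j$, so they belong to $\Sigma_{v_j}$. They are not shared at $v_j$. By Lemma 3 they are erased there, and they occur in no higher alphabet. Thus the bit of $\gamma_j$ is visible at $v_j$ and invisible at $v_{j+1}$.

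*Step 3) Nested sets.* An *object of level $0$* is a value. An object of level $j\ge1$ is a set of objects of level $j-1$. A value is its own code. An object $X$ of level $j\ge1$ has the code
$$\operatorname{code}(X)=\prod_{x\in X}\gamma_{j-1}\operatorname{code}(x),$$
with the elements concatenated in a fixed order. Let $R_0$ be equality of values, and define
$$X\,R_j\,Y\iff\text{there are no $x\in X$, $y\in Y$ with }x\,R_{j-1}\,y.$$

For objects $X,Y$ of level $d$, let $z=\#_d\operatorname{code}(X)\,\#_d\operatorname{code}(Y)$. We claim that
$$T_{\rm root}(z^0)\ne\emptyset\iff X\,R_d\,Y. \tag{7}$$

By conditions 2–4, the valid words with letters $z$ correspond to the pairs of chains
$$X=x_d\ni x_{d-1}\ni\cdots\ni x_k,\qquad Y=y_d\ni y_{d-1}\ni\cdots\ni y_k$$
with $k<d$, subject to $x_0=y_0$ when $k=0$. Let $W_k$ contain those that end at level $k$. The zero word corresponds to $k=d$.

Words of $W_k$ with $k<d$ have partner $i_{k+1}$, so hypothesis (a) of Lemma 4 holds. If $j<k$, then a word of $W_{j-1}$ selects $\gamma_j$ and a word of $W_k$ does not. This difference is visible at $v_j$, so hypothesis (b) holds.

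Now let $w\in W_j$ and $w'\in W_{j-1}$. If the chains of $w'$ extend those of $w$, the words differ only in bits of $\gamma_{j-1}$, so $w\sim_{v_j}w'$. Conversely, suppose $w\sim_{v_j}w'$. If $j<d$, both words select the same occurrences of $\gamma_j$. These determine all higher selections, so the chains of $w'$ extend those of $w$. For $j=d$ this is automatic. By induction,
$$A_j=\{w\in W_j\mid x_j\,R_j\,y_j\}.$$
Lemma 4 gives (7).

*Step 4) Counting.* We show that at level $j$ there are $2\exp_j(n)$ pairs $(x_a,y_a)$ such that $x_a\,R_j\,y_b$ if and only if $a=b$. At level $0$, take $x_a=y_a=a$. Given $2q$ such pairs, put
$$X_I=\{x_a\mid a\in I\},\qquad Y_I=\{y_a\mid a\notin I\}$$
for each $q$-element subset $I$ of $\{1,\dots,2q\}$. Then $X_I\,R_{j+1}\,Y_J$ holds exactly when $I\subseteq J$, that is, when $I=J$. Since $\binom{2q}{q}\ge2\cdot2^q$ for $q\ge3$, the induction is complete.

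We finish with the fooling-set argument [15]. Take these pairs $(X_a,Y_a)$ at level $d$, and let $\mathbf{LOC}$ be a local controller of either kind in (b). Let $p_a$ and $q_b$ be the projections onto $\Sigma_\alpha$ of the strings of the zero words with letters $\#_d\operatorname{code}(X_a)$ and $\#_d\operatorname{code}(Y_b)$, respectively. After the concatenation of these two words, $\alpha$ is possible in $\mathbf G$. By Lemma 4 it is also possible in $\mathbf H_{\rm root}$. Therefore (4), (7) and Lemma 3 give
$$p_aq_b\alpha\in L(\mathbf{LOC})\iff a=b.$$
The strings $p_a$ must lead to pairwise distinct states of $\mathbf{LOC}$. □

For illustration, take $n=3$ and keep all pairs produced in Step 4. Their numbers at levels $0,1,2$ are $6$, $20$ and $184756$. Three nested minimal abstractions therefore force at least $\binom{184756}{92378}>10^{55000}$ states.

Minimality was used only to erase unshared reports. The bound thus also holds for any observer-extension heuristic that erases them.

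## IV. Upper Bounds for Heterarchical Localization

We return to arbitrary systems, assuming that every $K_v$ is nonempty. Let $m=\prod_i|K_i|$, and let $D$ be the height of the design, counted in edges. A non-root internal node is *mixed* if its abstraction erases an observable event and retains an unobservable one. The abstractions in the AGV study of [1] are mixed. The non-mixed cases correspond to the alphabet conditions used in [10] to preserve permissiveness.

**Theorem 2.** The following bounds hold for every $|\mathbf H_v|$, every $|K_v|$, and the size of every local controller computed from the recognizer of $K_v$ by the algorithm of [1].

(a) If each leaf-to-root path contains at most $h$ mixed nodes, the sizes are at most $\exp_{h+1}(2Nm)$. In particular, they are always at most $\exp_D(2Nm)$.

(b) If the agents are independent and each $\Lambda_v$ is a union of agent alphabets, the sizes are at most $m^{(g+1)^{D+1}}$, where $g=|\mathbf G|$.

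The proof uses the following lemma. A single-exponential construction for relative observability is due to Alves, Carvalho and Basilio [16]. We prove the form needed here, which includes controllability.

Let $C\subseteq L_m(\mathbf H)$ be the set of strings leading to a given set of states of $\mathbf H$, and let $\delta(s)$ be the state reached by $s$. For an observation $t$, let $I(t)$ consist of the strings $s\in\overline C$ with $Ps=t$ that are empty or end in an observable event. Put $B(t)=\delta(I(t))$. Membership in $\overline C$ depends only on the state reached, so $B(t\sigma)$ is determined by $B(t)$ and $\sigma$.

**Lemma 5.** Let $K=\sup\mathcal{CO}(C)$. For $s\in\overline K$, the residual $K/s$ is determined by $\delta(s)$ and $B(Ps)$.

*Proof.* Two facts follow from the definition. First, (2) gives $I(t)\subseteq\overline K$ for every $t\in P(\overline K)$. Second, lookalike strings of $\overline K$ that reach the same state have the same residual, by (2), (3) and induction on the continuation.

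Let $t,\tilde t\in P(\overline K)$ with $B(t)=B(\tilde t)$. Define
$$K'=K\cup\{\tilde sy\mid \tilde s\in I(\tilde t),\ s\in I(t),\ \delta(s)=\delta(\tilde s),\ sy\in K\}\subseteq C.$$
By the first fact, $\overline{K'}$ is given by the same formula with $\overline K$ in place of $K$. Since $sy$ and $\tilde sy$ reach the same state, $K'$ is controllable.

To check (2), consider a new string $\tilde sy\sigma\in\overline{K'}$, obtained from $sy\sigma\in\overline K$. Let $p\in\overline C$ look like $\tilde sy$, with $p\sigma\in L(\mathbf H)$. Factor $p=\tilde s'y'$ with $\tilde s'\in I(\tilde t)$ and $Py'=Py$. Choose $s'\in I(t)$ with $\delta(s')=\delta(\tilde s')$. Applying (2) for $K$ to $sy$ and $s'y'$ gives $s'y'\sigma\in\overline K$, so $p\sigma\in\overline{K'}$. The same substitution proves (3). By supremality, $K'=K$.

Finally, let $p,\tilde p\in\overline K$ have observations $t,\tilde t$ and reach the same state. Write $p=sy$ with $s\in I(t)$, and choose $\tilde s\in I(\tilde t)$ with $\delta(\tilde s)=\delta(s)$. Then $K/p\subseteq K/\tilde sy=K/\tilde p$, by $K'=K$ and the second fact. Symmetry gives equality. □

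*Proof of Theorem 2.* (a) Say that a generator has *type* $(\omega,c)$ if there is a generator $\mathbf Y$ with at most $c$ states that reads all its observations, such that the strings leading $\mathbf Y$ to any one state reach at most $\omega$ states. A generator of this type has at most $\omega c$ states and at most $c2^\omega$ uncertainty sets. Call $\omega$ the *width*. Types propagate as follows.

- Module $i$ and its abstraction have type $(|K_i|,1)$.
- Synchronous product multiplies both entries.
- Coordination changes $(\omega,c)$ to $(\omega,c2^\omega)$. Indeed, augment the state of $\mathbf Y$ by $B(t)$, a subset of the at most $\omega$ associated states, and apply Lemma 5.
- By (1), the state of an abstraction is a function of the original state. If no observable event is erased, the type is preserved. If no unobservable event is retained, the abstraction serves as its own $\mathbf Y$ and has type $(1,\omega c)$. In the mixed case it has type $(\omega c,1)$.

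Let $\omega_v$ be the width so assigned to $\mathbf H_v$, and let $m_v=\prod_{i\in M_v}|K_i|$. The product of the two entries assigned to $K_v$ is
$$m_v\prod_{v'}2^{\omega_{v'}}, \tag{8}$$
where $v'$ ranges over the internal nodes of the subtree at $v$.

Put $b_0=m$ and $b_{k+1}=m2^{Nb_k}$. We claim that $\omega_v\le b_k$ if each path has at most $k$ mixed nodes strictly below $v$. The width $\omega_v$ is at most the product of (8) over the topmost mixed nodes strictly below $v$, times the sizes of the remaining modules under $v$. For $k=0$ this is at most $m$. For $k>0$ the subtrees of those nodes are disjoint, so induction gives $\omega_v\le m2^{Nb_{k-1}}=b_k$.

There are at most $N-1$ internal nodes. Hence all state counts and all numbers of uncertainty sets are at most $m2^{Nb_h}=b_{h+1}$. Finally, $2Nm\le2^{Nb_k}$ implies $2Nb_{k+1}\le2^{2Nb_k}$, so $2Nb_k\le\exp_k(2Nm)$. The last assertion follows by taking $h=D-1$.

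(b) For a union $\Lambda$ of agent alphabets, let $\mathbf G_\Lambda$ be the product of those agents. Call a generator $\mathbf H$ over $\Lambda$ *feasible* if its closed and marked behaviors are contained in those of $\mathbf G_\Lambda$ and, for lookalike $s,s'\in L(\mathbf H)$,
$$s\sigma\in L(\mathbf H),\ s'\sigma\in L(\mathbf G_\Lambda)\Rightarrow s'\sigma\in L(\mathbf H),$$
$$s\in L_m(\mathbf H),\ s'\in L_m(\mathbf G_\Lambda)\Rightarrow s'\in L_m(\mathbf H).$$
By (2) and (3), modules are feasible and coordination preserves feasibility. Products preserve it componentwise.

For abstraction we use a lifting argument in the spirit of observation consistency [9]. Let $K=K_v$ have a feasible recognizer, let $Q=Q_{\Lambda_v}$, and let $\Delta=\Sigma_v\setminus\Lambda_v$. Call $s,s'\in\overline K$ *twins* if they are lookalike and $Q_\Delta s=Q_\Delta s'$. If $s,s'$ are twins and $sy\in\overline K$ with $y\in\Delta^*$, then independence and feasibility make $sy,s'y$ twins.

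Any lookalike $t,t'\in Q(\overline K)$ have twin preimages, by induction on their total length. To append an event $\sigma$ to $Q(s)$, use (1) to choose $y\in\Delta^*$ with $sy\sigma\in\overline K$. If $\sigma$ is unobservable, take the twins $sy\sigma,s'y$, and argue symmetrically for $Q(s')$. If $\sigma$ is observable and is appended to both strings, feasibility gives the twins $sy\sigma,s'y\sigma$.

Now let $s,s'$ be twin preimages of $t,t'$. If $t\sigma\in Q(\overline K)$ and $t'\sigma\in L(\mathbf G_{\Lambda_v})$, choose $y$ as above. Feasibility gives $s'y\sigma\in\overline K$. If $t\in Q(K)$ and $t'\in L_m(\mathbf G_{\Lambda_v})$, choose $y\in\Delta^*$ with $sy\in K$. Feasibility gives $s'y\in K$. Thus the abstraction is feasible.

In a feasible recognizer, lookalike strings that reach the same agent states have the same residual. So a class of lookalike strings reaches at most $g$ states, both in the recognizer of $K_v$ and in $\mathbf H_v$. There are therefore at most $|\mathbf H_v|^g$ nonempty sets $B(t)$, and Lemma 5 gives $|K_v|\le|\mathbf H_v|^{g+1}$. By induction, $|K_v|\le m_v^{(g+1)^j}$ at a node of height $j$. Its recognizer has at most $|K_v|^g$ uncertainty sets, which proves the bound. □

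**Corollary 1.** Consider the systems of Theorem 1.

(a) Fix $N$ and any tree of height $D$. If all non-root nodes are minimal, the smallest local controller for $\alpha$ at the root has between $\exp_D(n)$ and $\exp_D(n^{O(1)})$ states.

(b) Fix $f\ge2$. If every group has at most $f$ children and every non-root group is minimal, that controller has at least $\exp_{\lceil\log_fN\rceil-1}(n)$ states for $N>f$, whether or not the modules are abstracted. No fixed tower of exponentials in the system size bounds this number.

*Proof.* In (a), Theorem 1 applies with $d=D$, and $m=n^{O(1)}$ in Theorem 2(a). In (b), $D\ge\lceil\log_fN\rceil$, and Theorem 1 applies with $d=D-1$. □

## V. Comparison with the Monolithic Behavior

A designer may wish to know whether a design preserves the monolithic behavior, without constructing its coordinators. TOWER is the class of problems decidable in time $\exp_{p(x)}(1)$ on inputs of length $x$, for some elementary function $p$. Completeness refers to elementary reductions, and TOWER-complete problems have no elementary algorithm [17].

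**Theorem 3.** Given a system and a design $\mathcal D$, deciding whether $K_{\mathcal D}=K_{\rm mono}$ is TOWER-complete. Hardness holds for independent agents with at most three states each.

*Proof.* After refining a plant by its specification, Lemma 5 bounds $|\sup\mathcal{CO}(C)|$ by an exponential. This language can therefore be computed in elementary time, for instance by exhaustive search. The procedure performs $O(N)$ such computations, products and projections. Hence the problem is in TOWER.

For hardness, we use the fact that equivalence of star-free expressions is TOWER-complete [12], [17, Section 3.1]. The standard translation into logic [18], with the letter predicates universally quantified, reduces it to the following question: does a given monadic second-order sentence hold in every finite linear order, including the empty one? As in [18], use only set variables, with atoms for inclusion, being a singleton, and order. After adding dummy variables to a prenex form, the sentence is $\varphi_d$, where
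$$\varphi_0=\psi(X_0,\dots,X_{d-1}),\qquad\varphi_j=\neg\exists X_{j-1}\,\varphi_{j-1},$$
and $\psi$ is quantifier-free. An automaton of exponential size evaluates $\psi$ on the characteristic vectors of the sets.

Construct a sensor system with $N=d+1$ and letters $\gamma_0,\dots,\gamma_{d-1}$, all owned by $1$, with $\rho(\gamma_j)=\{1,j+1\}$. Valid words have letters
$$z_p=(\gamma_0\cdots\gamma_{d-1})^{p+1},\qquad p\ge0.$$
The bits of $\gamma_j$ in the last $p$ blocks encode a set $X_j\subseteq\{1,\dots,p\}$. For $k<d$, a word is valid of class $W_k$, with partner $k+2$, if

1. in the first block, exactly $\gamma_k,\dots,\gamma_{d-1}$ have bit $1$;
2. $X_j=\emptyset$ for all $j<k$;
3. $\psi$ holds, in case $k=0$.

The design adds one module at a time, so that $M_{v_j}=\{1,\dots,j+1\}$ for $1\le j\le d$. Every non-root node, including each leaf, erases exactly its unshared reports. These alphabets are admissible, by Lemmas 1(b) and 3 applied from the leaves upward. The whole instance is computable in exponential time.

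At $v_j$, exactly the bits of $\gamma_j,\dots,\gamma_{d-1}$ are visible. Hypothesis (a) of Lemma 4 holds by the choice of partners, and hypothesis (b) holds because of the first block. The words of $W_{j-1}$ equivalent to a given $w\in W_j$ correspond to the choices of $X_{j-1}$, subject to $\psi$ when $j=1$. By induction, $A_j$ consists of the words of $W_j$ that satisfy $\varphi_j$. Thus $T_{\rm root}(z_p^0)\ne\emptyset$ exactly when $\varphi_d$ holds in the order with $p$ elements.

Other letter strings carry no valid word, so their zero words stay alive. Since $T_{\rm root}(w)\subseteq T_*(w)$ for all $w$, Lemmas 2 and 3 show that $K_{\mathcal D}=K_{\rm mono}$ if and only if $\varphi_d$ holds in every finite linear order. □

## VI. Conclusions

We have shown that the heterarchical localization procedure of [1] has non-elementary worst-case state complexity. With minimal observer alphabets at all non-root nodes, the height of the tower equals the height of the design. This holds for every grouping, for independent three-state agents, and for systems whose monolithic solution is trivial.

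These are worst-case results, and our systems use a hub that belongs to every module. They do not contradict the small controllers of the AGV study, but they show that a general efficiency guarantee needs more than the observer property. Avoiding mixed abstractions suffices for an elementary bound, and so does retaining or erasing independent agents as a whole. We leave open whether the tower persists when each agent belongs to a bounded number of modules.
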